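# Weak convergence of the Proximal Point Algorithm in $L^p$ under the range condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the proximal point algorithm (PPA), with step sizes bounded away from $0$, for accretive operators in $L^p[0,1]$, $1<p<\infty$, which have a zero and satisfy the range condition. No convexity of the domain is assumed. We show that the PPA converges weakly for all such operators if and only if $p\le2$. For $p\le 2$ we give a rate of metastability for the weak convergence, and for $p<2$ the iterates also converge in distribution. We do not claim that the limit is always a zero. For every $p>2$ we construct such an operator and a starting point for which neither the iterates nor their weighted averages converge weakly, for any step sizes in $(0,1]$ with divergent sum.

**Keywords:** Accretive operators, proximal point algorithm, range condition, weak convergence, $L^p$-spaces, metastability.

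**Mathematics Subject Classification (2020):** 47H06, 47J25, 46E30, 03F10

## 1 Introduction

The Proximal Point Algorithm searches for a zero of an operator $A$ by successive application of its resolvents. Suppose that a zero exists and that the step sizes stay away from $0$. For maximal monotone operators in Hilbert space the iterates then converge weakly [15], though not always strongly [6]. Weak convergence persists in uniformly convex spaces with a Fréchet differentiable norm if $A$ is m-accretive [13] or, more generally, if the resolvents are self-maps of a closed convex set [8]. To run the algorithm one needs much less, namely the range condition. This is the setting of Kohlenbach [10]. He obtains quantitative convergence theorems in uniformly convex spaces under one of three further assumptions: a modulus of regularity, uniform accretivity at zero, or bounded compactness. What the iterates do under the range condition alone seems to have been unknown even in $L^p[0,1]$, $p\neq2$, where Opial's argument [12] is not available.

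We answer this question for $1<p<\infty$, and the answer changes at $p=2$. For $p\le2$ the PPA always converges weakly, with a rate of metastability in the sense of Tao [17] that needs no compactness (Theorem 3). For $p<2$ it even converges in distribution, which appears to be new also for m-accretive operators. For every $p>2$ weak convergence can fail (Theorem 13), although $L^p$ is uniformly convex and uniformly smooth and the range condition holds for all $\lambda>0$. So the convexity hypothesis in the classical theorem cannot be dropped. Likewise, compactness cannot be removed from [10, Theorem 12] even if one only asks for metastability of a single linear functional.

The positive result combines Schoenberg's embedding [16] with the fact that in Hilbert space weak convergence can be read off from the distances between the iterates, as in the work of Djafari Rouhani [4]. Related results are [11], on order preserving maps in $L^1$, and [9], on metastability of weak convergence in Hilbert space. The counterexample borrows from [1, 5, 7] (see also [2]) the idea of an ever slower drift along a weakly null curve. It has two new ingredients. The first is a surface in $L^p$ along which a linear functional oscillates while the distances to all much later points do not change. The second is a way of turning such a surface into an accretive operator with resolvents of all orders.

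## 2 Main Results

All Banach spaces are real and all measures are $\sigma$-finite. An operator $A\subseteq X\times X$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(u-v)\|$ for $(x,u),(y,v)\in A$ and $\lambda>0$. Its resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$ are then single valued and nonexpansive. By the *range condition* we mean that $\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$. For such $A$ and step sizes $\gamma_n>0$ the PPA is
$$(*)\qquad x_{n+1}:=J_{\gamma_nA}x_n,\qquad x_0\in\overline{D(A)}.$$
Let $0\in Ax^*$ and $b\ge\|x_0-x^*\|$ with $b>0$, so that $\|x_n-x^*\|\le b$ for all $n$. Put $u_n:=(x_n-x_{n+1})/\gamma_n\in Ax_{n+1}$ and $\Gamma_n:=\sum_{i<n}\gamma_i$.

If $X$ is uniformly convex with modulus $\eta_X$ and $\gamma_n\ge\gamma>0$, then [10, Corollary 4] states that, for $0<\varepsilon\le 2b/\gamma$,
$$\|u_n\|<\varepsilon\quad\text{for all}\quad n\ge\Lambda(\varepsilon):=\left\lceil\frac{4b}{\varepsilon\gamma\,\eta_X(\varepsilon\gamma/b)}\right\rceil+1 .$$
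In any Banach space, accretivity applied to $(x_{i+1},u_i)$ and $(x_n,u_{n-1})$ gives
$$\|x_{i+1}-x_n\|\le\|x_i-x_n\|+\gamma_i\|u_{n-1}\|\qquad(n\ge1).\tag{1}$$
Given $g:\mathbb N\to\mathbb N$ and any rate $\Lambda$ for $\|u_n\|\to0$, define
$$n_1:=0,\qquad m_k:=n_k+g(n_k),\qquad n_{k+1}:=\max\{m_k,\ \Lambda(b/\Gamma_{m_k+1})+1\}.$$

**Lemma 1.** *Let $1\le p\le2$ and let $\Phi$ map $X$ into a Hilbert space $\mathcal H$ with $|\Phi x-\Phi y|^2=\|x-y\|^p$. For all $w\in\mathcal H$ and $N\ge1$ there is a $k\le N$ with*
$$|\langle\Phi x_i-\Phi x_j,w\rangle|\le|w|\sqrt{7(2b)^p/N}\qquad\text{for all }i,j\in[n_k,m_k].$$

**Proof:** Put $B:=(2b)^p$ and $d(i,n):=\|x_i-x_n\|^p\in[0,B]$. Choose $i_k\le j_k$ in $[n_k,m_k]$ maximizing the left side, and let $D_k:=\Phi x_{j_k}-\Phi x_{i_k}$.

Let $k\ge2$ and $n\ge n_k$. By (1), the increases of the sequence $(d(i,n))_{i\le m_{k-1}}$ add up to at most $p(2b)^{p-1}\Gamma_{m_{k-1}}\|u_{n-1}\|\le B$. So its total variation is at most $3B$. Since
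$$2\langle D_l,D_k\rangle=[d(j_l,i_k)-d(i_l,i_k)]-[d(j_l,j_k)-d(i_l,j_k)],$$
we get $\sum_{l<k}|\langle D_l,D_k\rangle|\le3B$. Hence $|\sum_{k\le N}\pm D_k|^2\le7BN$ for all choices of signs, and so $\sum_{k\le N}|\langle D_k,w\rangle|\le|w|\sqrt{7BN}$. □

For $1\le p<2$ let $I_p:=\int_0^\infty|e^{i\xi}-1|^2\xi^{-1-p}d\xi\le5/(2-p)$. Let $\mathcal H$ be the complex $L^2$-space of the measure $\mu\otimes I_p^{-1}\xi^{-1-p}d\xi$ ($\xi>0$), viewed as a real Hilbert space. Schoenberg's map $(\Phi x)(\omega,\xi):=e^{i\xi x(\omega)}-1$ satisfies $|\Phi x-\Phi y|^2=\|x-y\|^p$ on $L^p(\mu)$. Write $p':=p/(p-1)$.

**Lemma 2.** *Let $1<p<2$, $\|f\|_{p'}\le1$ and $R>0$. There is a $w\in\mathcal H$ with $|w|^2\le5R^{2-p}$ and*
$$\Big|\int fx\,d\mu-\langle\Phi x,w\rangle\Big|\le2R^{1-p}\|x\|^p\qquad(x\in L^p(\mu)).$$

**Proof:** Put $S:=R|f|^{1/(p-1)}$. Let $w:=iI_p(2-p)fS^{2-p}\xi$ where $f\ne0$ and $\xi\le1/S$, and $w:=0$ elsewhere. Then $|w|^2=I_p(2-p)\int f^2S^{2-p}d\mu\le5R^{2-p}$, and
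$$\int fx\,d\mu-\langle\Phi x,w\rangle=\int_{f\ne0}(2-p)fS^{2-p}\int_0^{1/S}\big(\xi x-\sin(\xi x)\big)\xi^{-p}d\xi\,d\mu .$$
Now use $|a-\sin a|\le2|a|^p$ and $|f|S^{1-p}=R^{1-p}$. □

**Theorem 3.** *Let $1<p\le2$. Let $A$ be an accretive operator in $L^p(\mu)$ which has a zero and satisfies the range condition, and let $\gamma_n\ge\gamma>0$.*

*(i) The sequence $(*)$ converges weakly. For all $\varepsilon>0$, $g:\mathbb N\to\mathbb N$ and $\|f\|_{p'}\le1$ there is a $k\le\lceil9(8b/\varepsilon)^{p'}\rceil$ with*
$$\Big|\int f\,(x_i-x_j)\,d\mu\Big|\le\varepsilon\qquad\text{for all }i,j\in[n_k,n_k+g(n_k)].$$

*(ii) If $p<2$, then $\int_E\varphi(x_n)\,d\mu$ converges for every set $E$ of finite measure and every bounded continuous $\varphi:\mathbb R\to\mathbb R$.*

**Proof:** (i) For $p=2$ apply Lemma 1 to the identity. For $p<2$ apply it to $x\mapsto\Phi(x-x^*)$ and to the $w$ of Lemma 2 with $R^{1-p}b^p=\varepsilon/8$. The two approximation errors add up to at most $\varepsilon/2$. For $N\ge9(8b/\varepsilon)^{p'}$ we have $5R^{2-p}\cdot7(2b)^p/N\le\varepsilon^2/4$, which proves the estimate. As $\varepsilon$ and $g$ are arbitrary, $(\int fx_n)$ is Cauchy. Reflexivity gives weak convergence.

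(ii) In the same way Lemma 1 shows that $(\Phi x_n)$ converges weakly. This proves the claim for $\varphi(a)=\operatorname{Re}\int e^{i\xi a}w(\xi)\,d\xi$ with complex $w\in C_c(0,\infty)$. These functions are dense in $C_0(\mathbb R)$. The general case follows since the distributions of the $x_n$ on $E$ are tight. □

**Remark 4.** For constant step sizes, $\|u_n\|\to0$ holds in every Banach space [14, Theorem 1]. In that case (ii) also holds for $p=1$, and by uniform integrability it implies the weak convergence of relatively weakly compact orbits in $L^1$.

The limit in (i) is a zero if $\overline{D(A)}\subseteq C\subseteq R(I+A)$ for some closed convex $C$, by demiclosedness [3]. We do not decide whether this remains true for $p<2$ without such a set.

From now on $p>2$. In a subspace of $L^p$ let $j$ be the derivative of $\frac1p\|\cdot\|^p$. Thus $j(x)=|x|^{p-2}x$, both pointwise in $L^p$ and in Hilbert space. Accretivity means that $\langle u-v,j(x-y)\rangle\ge0$. The derivative $Dj$ is homogeneous of degree $p-2$ and uniformly continuous on bounded sets, and
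$$\|j(x)-j(y)\|\le C_p(\|x\|+\|y\|)^{p-2}\|x-y\|.\tag{2}$$
In a Hilbert space, in particular in $\mathbb R$, we also have
$$\langle w+g,\,j(d+w)-j(d)\rangle\ge c_p(|d|+|w|)^{p-2}|w|^2-C_p(|d|+|g|)^{p-2}|g|^2.\tag{3}$$
For $g=0$ this is standard. The general case follows from (2) by distinguishing whether or not $|g|$ is below a small multiple of $|w|$.

The domain of our operator will be very close to a surface $m(t,r)$. The PPA drifts along $r\approx1$, while resolvents of large order jump along chords to smaller values of $r$. The next lemma provides the oscillating part of the surface.

**Lemma 5.** *Let $0<\vartheta\le1/20$ and $Y=L^p[0,1]$. There are $F\in Y^*$ and a smooth bounded map $\phi:\mathbb R\times[0,2]\to Y$ with bounded derivatives such that:*

*(a) $\phi(t,r)=0$ for $r\le1-2\vartheta$. For $r\ge1-\vartheta$, $\phi$ does not depend on $r$ and $F(\phi(t,r))=\cos t$.*

*(b) $\langle\partial_t\phi(t,r),\,j(\phi(t,r)-\phi(s,r'))\rangle=0$ if $s=t$ or $s\ge t+1$.*

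*(c) $\langle\phi(t,r),\,j(\phi(s,r'))\rangle\le0$ if $s\ge t+1$.*

**Proof:** Choose a smooth $\zeta$ on $\mathbb T=\mathbb R/\mathbb Z$ with $\int\zeta>0>\int j(\zeta)$ and $\zeta(u)=u$ near $0$. To obtain it, approximate in $L^p$ a function taking the values $1$ and $-2$ on sets whose measures have ratio in $(2,2^{p-1})$.

Let $g_0$ be a narrow mollifier on $\mathbb R$ and $g:=g_0+\lambda g_0(\cdot-1)$. As the width of $g_0$ tends to $0$, the integral $\iint|u-u'|^{p-2}g(u)g(u')$ tends to $2\lambda$, because $p>2$. So for small width it vanishes for some $|\lambda|<1/2$, and then $\int g\ne0$. Rescale $g$ so that its support lies where $\zeta(u)=u$. Integration by parts gives
$$\iint|\zeta(u)-\zeta(u')|^pg'(u)g'(u')=0,\qquad\int\zeta g'\ne0.\tag{4}$$
For $|a|\le a_0$, with $a_0>0$ small, let $U(a,\cdot)$ be the inverse of the diffeomorphism $u\mapsto u+ag(u)$ of $\mathbb T$. If $\theta$ is uniformly distributed, then $U(a,\theta)$ has density $1+ag'$. We take $a_0$ so small that $\int\zeta\,(1+ag')>0>\int j(\zeta)(1+ag')$.

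Let $Z$ and $Z_k$ ($k\in\mathbb Z$) be independent random variables on $[0,1]$, with $Z$ uniform on $[0,2\pi]$ and $Z_k$ uniform on $[-\frac12,\frac12]$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\theta_t:=\sum_k\chi(4t-k)Z_k$.

For each $t$, some $Z_k$ has coefficient $1$ in $\theta_t$ and coefficient $0$ in $\dot\theta_t$. Hence $\theta_t\bmod1$ is uniform and independent of $\dot\theta_t$, which has mean $0$. Moreover $\theta_t$ and $\theta_s$ are independent for $|t-s|\ge\frac12$.

Let $a_1(r)$ rise smoothly from $0$ to $1$ on $[1-2\vartheta,1-\frac32\vartheta]$, and let $a_2(r)$ rise smoothly from $0$ to $a_0$ on $[1-\frac32\vartheta,1-\vartheta]$. Both are constant elsewhere. Define
$$\phi(t,r):=a_1(r)\,\zeta\big(U(a_2(r)\cos(Z+t),\theta_t)\big).$$
By (4), (a) holds with $F$ a multiple of $y\mapsto\mathbb E[y\cos Z]$. Conditioning on $Z$ gives (c).

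For (b) with $s=t$, the integrand is a sum of two terms. Each is a function of $\cos(Z+t)$ and $\theta_t\bmod1$, multiplied by $\sin(Z+t)$ or by $\dot\theta_t$. Both have mean $0$.

For $|t-s|\ge\frac12$, averaging over $Z$ shows that $\|\phi(t,r)-\phi(s,r')\|^p$ equals
$$\iint|a_1(r)\zeta(u)-a_1(r')\zeta(u')|^p\Big(1+\tfrac12a_2(r)a_2(r')\cos(t-s)\,g'(u)g'(u')\Big)du\,du'.$$
If $a_2(r)a_2(r')\ne0$, then $a_1(r)=a_1(r')=1$. So by (4) this expression does not depend on $t$, and differentiation completes (b). □

The construction has small parameters, chosen in this order: $\alpha\le1/32$ depending only on $p$; then $\vartheta$, and with it $\phi$; then $\varepsilon$. Constants $c>0$ and constants in $O(\cdot)$ may depend on $p$ and $\phi$, and on $\varepsilon$ only after Lemma 9. We write $c_t>0$ and $O_t(\cdot)$ if they may also depend on an upper bound for $t$.

Let $H=L^2(\mathbb R)\oplus L^2(\mathbb R)$. Translates of Gaussians give smooth curves $c_1,c_2$ in the two summands with
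$$\langle c_1(t),c_1(s)\rangle=e^{-(t-s)^2},\qquad\langle c_2(t),c_2(s)\rangle=e^{-3(t-s)^2}.$$
Let $X:=H\times Y$ with $\|x\|^p:=|x_1|^p+\varepsilon\|x_2\|^p$, where the subscripts $1,2$ now denote components. Since $H$ embeds isometrically into $L^p[0,1]$, so does $X$. Define
$$\rho(t):=\tfrac1{10}-\tfrac{\vartheta}{20}e^{-t},\qquad m(t,r):=\big(rc_1(t)+\rho(t)r^2c_2(t),\ \phi(t,r)\big),$$
$$v:=\partial_rm,\qquad e:=-\partial_tm,\qquad P:=\{(t,r):t\ge0,\ \exp(-t^2-2t)\le r\le1\}.$$
On $P$ we have $2r^2\le|e_1|^2\le3r^2$, and $\|v\|\le2$ for small $\varepsilon$. Letting $r'\to r$ in Lemma 5(b) gives $\langle e_2,j(v_2)\rangle=0$. For $z\in P$ put
$$N_z(\xi):=\langle\xi_1,e_1(z)\rangle/|e_1(z)|^2 .$$

For $z=(t,r)\in P$ and $z'=(s,r')$ with $s\ge t$ and $0\le r'\le2$, we always write
$$\sigma:=s-t,\quad\bar\sigma:=\min\{\sigma,1\},\quad\delta:=r-r',\quad\Delta:=\bar\sigma+|\delta|,\quad W:=\Delta^{p-2}(\bar\sigma+\delta^2).$$
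Unprimed $m,\phi,v,e$ are evaluated at $z$, and primed ones at $z'$. Taylor's formula and a look at the $c_1$-component give
$$m-m'=\delta v+O(\bar\sigma+\delta^2),\qquad|m_1-m_1'|\ge\max\{|\delta|,\ r\bar\sigma/2,\ r'\bar\sigma/2\}.\tag{5}$$
The first formula holds in each component, and also with $v'$ in place of $v$.

Let $\mathcal C_t$ be the convex hull of $m([0,t]\times(0,1])$. For $x\in\mathcal C_t$ and $r\in[0,2]$ put $B_i(t):=\langle x_1,c_i(t)\rangle$ and, with $\rho=\rho(t)$,
$$\nu:=\rho r^2-B_2(t),\qquad\psi:=\langle x_1-m_1,v_1\rangle=B_1(t)-r-2\rho r\nu,$$
$$\Psi_x(t,r):=|v_1|^{2-p}\langle x-m,j(v)\rangle=\psi+\varepsilon|v_1|^{2-p}\langle x_2-\phi,j(v_2)\rangle.$$
For small $\varepsilon$ we have $\partial_r\Psi_x=-1-2\rho\nu-4\rho^2r^2+O(\varepsilon)\in[-2,-\frac12]$. Also $\Psi_x(t,0)>0>\Psi_x(t,2)$. So $\Psi_x(t,\cdot)$ has a unique root $r_x(t)$, which is continuous in $t$.

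**Definition 6.** A *chord* is given by $z_0=(t_0,r_0)\in P$, a time $t=t_0+\tau$ and a point $x$, of one of two kinds:

- *short:* $0<\tau\le1$ and $x=m(z_0)$;
- *long:* $\tau\ge1$, $x\in\mathcal C_{t_0}$ and $\|x-m(z_0)\|\le r_0^2/1000$.

Its *end* is $z=(t,r)$ with $r=r_x(t)$. We put $E:=\tau^2+\rho(t)-\rho(t_0)$.

**Lemma 7.** *At the end of a chord, $z\in P$ and $c_t\tau\le\nu\le\min\{\tau,1\}$. For long chords, $r\le1.001e^{-\tau^2}$. For short chords,*
$$r_0e^{-\tau^2}(1-\tau/10)\le r\le r_0e^{-\tau^2},\qquad c_t\tau\le r_0-r\le2E,\qquad\nu\ge cr_0^2E .$$

**Proof:** Let $r^*:=B_1(t)$ and let $\nu^*$ be the value of $\nu$ at $r^*$.

For a short chord, $r^*=r_0e^{-\tau^2}$ and $\nu^*=(r^*)^2(\rho(t)-\rho(t_0)e^{-\tau^2})$. Hence $cr_0^2E\le\nu^*\le\min\{E,\tau/5\}$. Since $\langle e_2,j(v_2)\rangle=0$, the $\varepsilon$-term of $\Psi_x(t,r^*)$ is $O(\varepsilon\tau^2)$. It vanishes unless $r^*\ge\frac12$.

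For a long chord,
$$|B_1(t_0)-r_0|\le r_0/1000,\qquad|B_1'(t_0)|\le r_0/500,\qquad B_2(t_0)\le1.02\,\rho(t_0)r_0^2.$$
The function $\tau\mapsto e^{\tau^2}B_1(t_0+\tau)$ is a positive combination of nonincreasing exponentials, hence nonincreasing and log-convex. Therefore
$$B_1(t_0)e^{-\tau^2-\tau/100}\le r^*\le B_1(t_0)e^{-\tau^2}<\tfrac12.$$
Similarly $B_2(t)\le e^{-3\tau^2}B_2(t_0)\le\frac12\rho\,(r^*)^2$, and so $\frac12\rho\,(r^*)^2\le\nu^*\le\rho\,(r^*)^2$.

In both cases $\Psi_x(t,r^*)=-2\rho r^*\nu^*(1+O(\varepsilon))$. The bounds on $\partial_r\Psi_x$ give
$$\tfrac12\rho r^*\nu^*\le r^*-r\le\tfrac12r^*\nu^*,\qquad\text{and hence}\qquad0.9\,\nu^*\le\nu\le\nu^*.$$
In particular $r\ge r_0e^{-\tau^2-2\tau}$, so $z\in P$. The other claims follow, using $E\ge c_t\tau$. □

**Proposition 8.** *If $\varepsilon$ is small enough, then for every chord with end $z$, and every $z'$ as above,*
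$$\langle x-m,\,j(m-m')\rangle\ge c_t\tau W\qquad\text{and}\qquad N_z(x-m)\ge\tau/6 .$$

**Proof:** We begin with the Hilbert component. Put $K:=e^{-\sigma^2}$ and $k:=Ke^{-2\tau\sigma}$. Since $x\in\mathcal C_{t_0}$, we have $B_1(s)\le kB_1(t)$ and $B_2(s)\le k^3B_2(t)$. Thus
$$\langle x_1-m_1,c_1(s)\rangle\le k(\psi+2\rho r\nu)-r(K-k),\qquad\langle x_1-m_1,c_2(s)\rangle\le-k^3\nu .$$
Together with $\langle x_1-m_1,m_1\rangle=\psi r+\rho\nu r^2$ and $\rho(s)\ge\rho$ this yields
$$\langle x_1-m_1,m_1-m_1'\rangle\ge\psi(r-r'k)+\rho\nu\big[(r-r'k^{3/2})^2-2rr'k(1-\sqrt k)\big]+rr'(K-k).$$
Now $1-\sqrt k\le(1+\tau)\sigma$, $2\rho\nu(1+\tau)\le\tau$ and $K-k\ge2k\tau\sigma$. Hence
$$\langle x_1-m_1,m_1-m_1'\rangle\ge\psi(r-r'k)+Q,\qquad Q:=\rho\nu(r-r'k^{3/2})^2+\tfrac12rr'(K-k).\tag{6}$$
As $\Psi_x(z)=0$, we have $\psi=O(\varepsilon)$, and $\psi=0$ for $r\le\frac12$. Take $r'=r$ in (6), divide by $\sigma$ and let $\sigma\to0$. This gives $\langle x_1-m_1,e_1\rangle\ge2\psi r\tau+r^2\tau\ge r^2\tau/2$, which proves the second claim.

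With a constant $c'>0$ depending only on a lower bound for $r$ and an upper bound for $\tau$,
$$Q\ge c'\big(\nu(\bar\sigma+\delta^2)+r'K\tau\bar\sigma\big).\tag{7}$$
Indeed, the second term of $Q$ dominates $r'K\tau\bar\sigma$. If $r'K\le r/2$, the first term of $Q$ dominates $\nu$. Otherwise the second term dominates $\tau\bar\sigma\ge\nu\bar\sigma$, and we use $|\delta|\le|r-r'k^{3/2}|+6(1+\tau)\bar\sigma$.

The quantity to be estimated is
$$|m_1-m_1'|^{p-2}\langle x_1-m_1,m_1-m_1'\rangle+\varepsilon\langle x_2-\phi,j(\phi-\phi')\rangle.\tag{8}$$
For a long chord, $\phi=0$ and $\psi=0$, and the last term is nonnegative by Lemma 5(c). For a short chord with $r<\frac18$ we have $r_0<\frac12$, so $x_2=\phi=0$ and $\psi=0$. In these two cases (5)–(7) and Lemma 7 finish the proof.

There remain the short chords with $r\ge\frac18$, for which $c'$ is an absolute constant. By Lemma 7, $x_2-\phi=\tau e_2+R$ with $R=O(\nu)$. Hence $\psi=-\varepsilon|v_1|^{2-p}\langle R,j(v_2)\rangle$, and (8) is at least
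$$|m_1-m_1'|^{p-2}Q+\varepsilon\tau\langle e_2,j(\phi-\phi')\rangle+\varepsilon\langle R,\ j(\phi-\phi')-Tj(v_2)\rangle,\tag{9}$$
where $T:=(|m_1-m_1'|/|v_1|)^{p-2}(r-r'k)$.

By (2) and (5), $T=|\delta|^{p-2}\delta+O(W)$ and $j(\phi-\phi')=|\delta|^{p-2}\delta\,j(v_2)+O(W)$. So the third term of (9) is $O(\varepsilon\nu W)$.

By Lemma 5(b), the second term vanishes for $\sigma\ge1$. For $\sigma\le1$ the same lemma allows us to subtract $j(\phi-\phi(t,r'))$ from $j(\phi-\phi')$. Since $\phi'-\phi(t,r')=O(r'\sigma)$, the second term is $O(\varepsilon\Delta^{p-2}r'K\tau\bar\sigma)$.

For small $\varepsilon$, (5) and (7) now show that (9) is at least $c\nu W\ge c_t\tau W$. □

We call $(x-m)/N_z(x-m)$ the *direction* of the chord. The next lemma encloses these directions, with room to spare, in convex sets on which an inequality as in Proposition 8 still holds.

**Lemma 9.** *For suitable $\vartheta$ and $\varepsilon$ there are a Lipschitz function $M>0$ on $[0,1]$ with $M=\alpha$ on $[1-3\vartheta,1]$, a continuous function $\omega>0$ on $[0,\infty)$, and a function $G:P\times X\to\mathbb R$ such that:*

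*(a) $G$ is concave in $\xi$ and Lipschitz on bounded sets.*

*(b) $G(z,\xi)\ge1$ if $\xi$ is the direction of a chord with end $z$.*

*(c) If $G(z,\xi)\ge0$ and $\langle\xi,j(v)\rangle=0$, then for all $z'$*
$$\|\xi-e\|\le M(r)\qquad\text{and}\qquad\langle\xi,j(m-m')\rangle\ge\omega(t)W.\tag{10}$$

**Proof:** Since $x-m=O(\tau)$, both components of the directions are uniformly bounded.

A chord with $r\ge1-4\vartheta$ is short and has $e^{-\tau^2}\ge1-4\vartheta$. For it, $|x_1-m_1-\tau e_1|$ is at most an absolute constant times $E\le\tau(\tau+\vartheta)$. So its direction satisfies $|\xi_1-e_1|\le\alpha/4$ if $\vartheta$ is small, and then $\|\xi-e\|\le\alpha/2$ if $\varepsilon$ is small. We fix $\vartheta$ and $\varepsilon$, and choose $M$ so that all directions satisfy $\|\xi-e\|\le M(r)/2$.

By (2) and (5), the functionals $L_{z,z'}:=(j(m-m')-j(\delta v))/W$, $z'\ne z$, are uniformly bounded. Hence $S(z,\xi):=\inf_{z'}\langle\xi,L_{z,z'}\rangle$ is concave and Lipschitz in $\xi$.

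It is also continuous in $z$, uniformly for bounded $\xi$. Where $\Delta$ is bounded away from $0$, the $L_{z,z'}$ depend equicontinuously on $z$ if $\sigma$ and $r'$ are held fixed. For small $\Delta$ we hold $\sigma$ and $\delta$ fixed instead. Taylor's formula gives $m-m'=\delta v+w$ with $w=\sigma E_1+\delta^2E_2$, where $E_1,E_2$ are uniformly bounded and uniformly Lipschitz in $z$. Equicontinuity then follows from
$$L_{z,z'}=\int_0^1Dj\Big(\frac{\delta v+uw}{\Delta}\Big)\frac{w}{\sigma+\delta^2}\,du .$$

By Proposition 8 and $N_z(x-m)=O_t(\tau)$, there is a continuous $\omega>0$ with $S\ge4\omega(t)$ on all directions. Take a sufficiently fine, locally finite Lipschitz partition of unity $(\pi_i)$ on $P$, and points $z_i=(t_i,r_i)$ in the supports. Then $\tilde S(z,\xi):=\sum_i\pi_i(z)S(z_i,\xi)/\omega(t_i)$ differs from $S(z,\xi)/\omega(t)$ by at most $1$ for $\|\xi\|\le\sup M+\sup\|e\|$. Put
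$$G:=\min\{\tilde S-2,\ \ 2-2\|\xi-e\|/M(r)\}.\qquad\square$$

Let $\eta(t)\le e^{-t}$ be positive and nonincreasing. Choose a positive decreasing $C^1$-function $\ell$ with $\ell+|\dot\ell|\le\eta$. No constant below depends on $\eta$ or $\ell$. The phrase "for small $\eta$" requires $\eta$ to lie below some positive nonincreasing function of $t$. It is used finitely often, so one $\eta$ meets all requirements. Put
$$h(t):=\exp\Big(-\int_0^t\frac{du}{\ell(u)}\Big),\qquad\kappa(r):=\min\Big\{1,\Big(\frac{2\alpha r}{M(r)}\Big)^2\Big\},\qquad\beta(t,r):=\kappa(r)\ell(t).$$

**Definition 10.** A pair $(z,\xi)\in P\times X$ is *admissible* if
$$\langle\xi,j(v(z))\rangle=0,\qquad N_z(\xi)=1,\qquad G(z,\xi)\ge0,\qquad y(z,\xi):=m(z)+\beta(z)\xi\in\mathcal C_t .$$
Let $A_0:=\{(y(z,\xi),\,h(t)\xi):(z,\xi)\text{ admissible}\}$.

By (10), the vectors $\xi$ in admissible pairs are uniformly bounded.

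**Proposition 11.** *For small $\eta$ the following holds. If $(z_0,\xi_0)$ is admissible, $x=y(z_0,\xi_0)$ and $\lambda>0$, then there is an admissible $(z,\xi)$ with*
$$x=y(z,\xi)+\lambda h(t)\xi,\qquad\tau:=t-t_0>0,\qquad\lambda h(t)\ge\tau/7 .$$
*If $\tau\le1$, then $0\le r_0-r\le4E$. If moreover $r\ge\frac12$, then $\lambda h(t)=O(\tau)$. Finally, $(0,0)$ lies in the closure of $A_0$.*

**Proof:** For $t>t_0$ put $z:=(t,r_x(t))$, $N:=N_z(x-m(z))$ and $\xi:=(x-m(z))/N$. We first show that $z\in P$, $N>0$ and $G(z,\xi)\ge0$. For $\tau\ge1$ and small $\eta$ we have a long chord, so this is known, and $N-\beta(z)\ge\tau/7$.

Let $\tau\le1$ and $\beta_0:=\beta(z_0)$. Consider the short chord from $z_0$ with the same $t$. Let $\bar z=(t,\bar r)$ be its end, $\bar\xi$ its direction, and $\bar N\ge\tau/6$ its normalizing factor.

Since $\langle\xi_0,j(v(z_0))\rangle=0$ and $\bar z-z_0=O(\tau)$, we have $\Psi_x(\bar z)=O(\beta_0\tau)$. So $r-\bar r=O(\beta_0\tau)$. For small $\eta$, Lemma 7 gives $0\le r_0-r\le4E$ and $r\ge r_0e^{-\tau^2-2\tau}$. Thus $z\in P$. Furthermore
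$$x-m(z)=\bar N\bar\xi+\beta_0\xi_0+O(\beta_0\tau),\qquad N=\bar N+\beta_0+O_t(\beta_0\tau).$$
Put $\theta:=\bar N/(\bar N+\beta_0)$. Then $\xi=\theta\bar\xi+(1-\theta)\xi_0+O_t(\beta_0\theta)$ and $(1-\theta)\tau\le6\beta_0\theta$. By Lemma 9(a) and (b), for small $\eta$,
$$G(z,\xi)\ge\theta(1-O_t(\beta_0))-(1-\theta)O_t(\tau)-O_t(\beta_0\theta)=\theta(1-O_t(\beta_0))\ge0 .$$
Also $N-\beta(z)=\bar N+O_t(\eta(t_0)\tau)$. For small $\eta$ this is at least $\tau/7$, and it is $O(\tau)$ if $r\ge\frac12$.

So $N>\beta(z)$ for all $t>t_0$. Hence $y(z,\xi)$ is a convex combination of $m(z)$ and $x$, and $(z,\xi)$ is admissible. We have $x=y(z,\xi)+\lambda(t)h(t)\xi$ with $\lambda(t):=(N-\beta(z))/h(t)$. This function is continuous, tends to $0$ as $t\to t_0$, and tends to $\infty$ as $t\to\infty$. So it takes the value $\lambda$.

As $t\to\infty$ we have $r\to0$ by Lemma 7, and therefore $(y(z,\xi),h(t)\xi)\to(0,0)$. □

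**Proposition 12.** *For small $\alpha$, depending only on $p$, and small $\eta$, the operator $A_0$ is accretive.*

**Proof:** Take admissible pairs $(z,\xi)$ and $(z',\xi')$ with $s\ge t$, and let $y,y',\beta,\beta'$ be the associated values. Write $\ell=\ell(t)$, $\eta=\eta(t)$ and $\omega=\omega(t)$. Put $q:=h(s)/h(t)\le e^{-\sigma/\ell}$ and $a:=\xi-q\xi'$. We have to show that
$$I:=\langle a,j(y-y')\rangle\ge0 .$$
Let $L\ge1$ be a number depending only on $t$. For small $\eta$ we have $L\eta\le\frac12$.

Suppose first that $\sigma\ge L\ell$. By (2), $j(y-y')=j(m-m')+O(W/L)$. By (5) and $\langle\xi',j(v')\rangle=0$, we have $\langle\xi',j(m-m')\rangle=O(W)$. So (10) gives $I\ge(\omega-O(1/L))W$. We fix $L$ so that this is nonnegative.

From now on $\sigma\le L\ell$. By the mean value theorem, $q=e^{-\sigma/\ell^*}$ with $\ell-\eta\sigma\le\ell^*\le\ell$. Put $\bar\ell:=\sigma/(1-q)$, with $\bar\ell:=\ell$ if $\sigma=0$. Then $\ell^*\le\bar\ell\le\ell^*+\sigma$, so
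$$|\bar\ell-\ell|\le\sigma,\qquad\ell/2\le\bar\ell=O_t(\ell),\qquad a=\xi-\xi'+(\sigma/\bar\ell)\,\xi'.$$
Write $y-y'=d+w$ with $d:=m(t,r)-m(t,r')$. Since $\beta-\beta'=O(\eta\sigma+\ell|\delta|)$,
$$w=\sigma e'+\beta'(\xi-\xi')+f,\qquad f=O_t(\eta\sigma+\ell|\delta|).$$
Apply (10) to both pairs and use $m(s,r)-m(s,r')=d+O(\sigma|\delta|)$. This gives
$$\langle a,j(d)\rangle\ge\omega|\delta|^p-O(\sigma|\delta|^{p-1}).\tag{11}$$

If $|\delta|^p\ge\sqrt\eta$, then $I\ge\omega\sqrt\eta-O_t(\eta)\ge0$ for small $\eta$. Otherwise, for small $\eta$, we have $|\delta|\le\vartheta$ and $\beta\ge\beta'/2$. Put $V:=\delta^2+\sigma^2/\ell$, and note that $\sigma\Delta=O(\sqrt\eta\,V)$. Two cases remain.

*Case 1: $r,r'\ge1-3\vartheta$.* Here $M=\alpha$ and $\beta'=\ell(s)$. We have $\bar\ell a=w+g$ with
$$g=(\bar\ell-\beta')(\xi-\xi')+\sigma(\xi'-e')-f .$$
Since $\|\xi-\xi'\|\le2\alpha+O(\Delta)$, we get $\|g\|\le6\alpha\sigma+O_t(\ell|\delta|)$ for small $\eta$.

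On the other hand, $N_{z'}(\xi-\xi')=O(\Delta)$ and $|e_1'|\ge1$ give $|w_1|\ge\sigma-O_t(\eta\sigma+\ell|\delta|)$. In particular $|d_1|+|w_1|\ge\Delta/2$ and $\|d\|+\|g\|\le3\Delta$.

Apply (3) in $H$ and pointwise in $Y$, followed by Hölder's inequality. We obtain
$$\bar\ell\,\langle a,j(d+w)-j(d)\rangle\ge\Delta^{p-2}\big((c'-C'\alpha^2)\sigma^2-O_t(\ell^2\delta^2)\big),$$
where $c',C'>0$ depend only on $p$. Our requirement on $\alpha$ is that $C'\alpha^2\le c'/2$. Together with (11) this yields $I\ge(c_t-O_t(\sqrt\eta))\Delta^{p-2}V\ge0$.

*Case 2: $r,r'\le1-2\vartheta$.* Here $m,m',d,v,v',e'$ lie in $H$. Put $D:=\xi_1-\xi_1'$ and $n:=\xi_1'-e_1'$, and let $M$ and $\kappa$ be evaluated at $r'$. Admissibility gives
$$n\perp e_1',\qquad|n|\le M,\qquad\langle D,e_1'\rangle=O(\Delta),\qquad\langle D,v_1'\rangle=O(\Delta).$$
Using $\beta'\le2\kappa\bar\ell$ and $\kappa M^2\le(2\alpha r')^2$, we find
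$$\begin{aligned}\langle a_1,\sigma e_1'+\beta'D\rangle&=\frac{\sigma^2}{\bar\ell}|e_1'|^2+\beta'|D|^2+\frac{\sigma\beta'}{\bar\ell}\langle n,D\rangle+O(\sigma\Delta)\\&\ge\frac{3(r'\sigma)^2}{2\bar\ell}+\frac{\beta'}2|D|^2-O(\sigma\Delta).\end{aligned}$$
Since $\beta'\ge c_t\ell$, we also have $|\langle a_1,f_1\rangle|\le\frac12\beta'|D|^2+O_t(\sqrt\eta\,V)$. By (11), $\langle a_1,d_1\rangle\ge c_t\delta^2-O(\sigma|\delta|)$. Altogether, for small $\eta$,
$$\langle a_1,y_1-y_1'\rangle\ge c_tV+(r'\sigma)^2/\bar\ell .$$
Next, $y_1-y_1'=m_1-m_1'+\beta'D+O(\eta\Delta)$ and $\langle D,m_1-m_1'\rangle=O(\Delta^2)$. So $|y_1-y_1'|\ge\frac12|m_1-m_1'|$ for small $\eta$. By (5), the contribution of $H$ to $I$ is therefore at least
$$c_t\Delta^{p-2}V+4^{2-p}(r'\sigma)^p/\bar\ell.\tag{12}$$

In $Y$ we have $\beta a_2=y_2-y_2'+(\beta'-q\beta)\xi_2'$ and $\varepsilon\|\xi_2'\|^p\le M^p$. For real numbers, $(x+g)j(x)\ge-|g|^p$. So the contribution of $Y$ to $I$ is at least $-M^p|\beta'-q\beta|^p/\beta$. Finally,
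$$|\beta'-q\beta|\le\sigma\beta'/\bar\ell+|\beta-\beta'|\qquad\text{and}\qquad\kappa^{p-1}M^p\le(\kappa M^2)^{p/2}\le(2\alpha r')^p,$$
and hence
$$M^p|\beta'-q\beta|^p/\beta\le(8\alpha r'\sigma)^p/\bar\ell+O_t(\eta\,\Delta^{p-2}V).$$
As $\alpha\le1/32$, this is at most (12) for small $\eta$. □

**Theorem 13.** *Let $2<p<\infty$. There are an accretive operator $A$ in $L^p[0,1]$, a point $x_0\in D(A)$ and a continuous linear functional $F$ such that:*

*(i) $D(A)$ is bounded, $0\in A0$, and $\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$.*

*(ii) Let $0<\gamma_n\le1$ with $\sum\gamma_n=\infty$, let $(x_n)$ be given by $(*)$, and put $\bar x_n:=\Gamma_n^{-1}\sum_{k<n}\gamma_kx_{k+1}$. Then every point of $[-1,1]$ is a cluster point of $(F(x_n))$ and of $(F(\bar x_n))$. In particular, neither $(x_n)$ nor $(\bar x_n)$ converges weakly.*

**Proof:** It suffices to work in the closed subspace $X$, with the functional $F$ of Lemma 5 acting on the $Y$-component.

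Fix a short chord from $(0,1)$ whose end $z_0=(t_0,r_0)$ has $r_0\ge1-\vartheta/4$, and let $\xi_0$ be its direction. For small $\eta$ the pair $(z_0,\xi_0)$ is admissible. Put $x_0:=y(z_0,\xi_0)$.

Let $A$ be the closure of $A_0$. It is accretive by Proposition 12, and so the sets $R(I+\lambda A)$ are closed. Now (i) follows from Proposition 11.

Since resolvents are single valued, $x_n=y(z_n,\xi_n)$, where the admissible pairs with $z_n=(t_n,r_n)$ are obtained successively from Proposition 11. Put $\tau_n:=t_{n+1}-t_n$. Then $\tau_n\le7h(t_{n+1})$, so
$$\sum_n\tau_n^2\le7\int_0^\infty h\le7\ell(0).$$
For small $\eta$ it follows that all $\tau_n\le1$ and that
$$r_0-r_n\le4\big(7\ell(0)+\vartheta/20\big)\le3\vartheta/4 .$$
Thus $r_n\ge1-\vartheta$ for all $n$, and $\tau_n/7\le\gamma_nh(t_{n+1})=O(\tau_n)$. Since $\sum\gamma_n=\infty$, we get $t_n\to\infty$, while $\tau_n\to0$. By Lemma 5(a), $F(x_n)-\cos t_n\to0$. This proves the claim for $(x_n)$.

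For the averages fix $a>0$ and let $n$ be large. The indices $k$ with $t_{k+1}\le t_n-2a$ have total weight $O(t_n/h(t_n-2a))$, whereas $\Gamma_n\ge a/(7h(t_n-a))$. The quotient tends to $0$ because $\ell(t)\le e^{-t}$. As $a$ was arbitrary, $F(\bar x_n)-\cos t_n\to0$. □

In particular, $J_A$ is a firmly nonexpansive self-map of a closed bounded subset of $L^p$ which has a fixed point and an orbit whose Cesàro means do not converge weakly. In Hilbert space this is impossible, even on nonconvex sets [4].

**Corollary 14.** *For $1<p<\infty$ and a $\sigma$-finite measure $\mu$ the following are equivalent:*

*(i) The sequence $(*)$ converges weakly for every accretive operator in $L^p(\mu)$ which has a zero and satisfies the range condition, every starting point, and all step sizes with $\inf\gamma_n>0$.*

*(ii) $p\le2$ or $\mu$ is purely atomic.*

**Proof:** If $\mu$ is not purely atomic, then $L^p(\mu)$ contains $L^p[0,1]$ isometrically. By Theorems 3 and 13 it therefore remains to prove (i) in $\ell^p$, where Opial's argument [12] applies.

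If $x_{n_k}\rightharpoonup w$ in $\ell^p$, then $\|x_{n_k}-y\|^p-\|x_{n_k}-w\|^p\to\|w-y\|^p$ for all $y$. So (1) gives $\|x_{i+1}-w\|\le\|x_i-w\|$, and $l(w):=\lim\|x_n-w\|^p$ exists. For two weak cluster points $w,w'$ we obtain $l(w')=l(w)+\|w-w'\|^p$, and the same with $w,w'$ interchanged. Hence $w=w'$. □
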